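\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Residual whiteness for diffusion models]{Residual whiteness for diffusion models: an exact entropy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The purpose of this paper is to determine what the whiteness of the standardized residuals says about a diffusion model. We prove that, for general stationary ergodic data, the Kullback--Leibler rate between the data and the model equals the Kullback--Leibler rate between the residuals and white noise, plus the sum of the positive Lyapunov exponents of the model along the data, minus the entropy of the data given the residuals. White residuals therefore certify a model which has no positive exponent along the observed path. In contrast, for every dissipative model which is chaotic in a nondegenerate sense, we construct stationary processes that do not follow the model and whose residuals are exactly Brownian.

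When the data come from a diffusion and the model is dissipative with additive noise, we show that whiteness identifies the drift whatever the exponents are. As an application, we obtain a whiteness rule for tuning Bridge-type estimators which recovers the true sparse model from high frequency observations.
\end{abstract}

\maketitle

\section{Introduction}

A dynamic model is usually judged by its residuals: it is accepted if the noise needed to reproduce the data looks white. This principle underlies portmanteau tests \cite{lb}, the evaluation of density forecasts \cite{dgt} and specification tests for diffusions \cite{hl}; see \cite{zheng} for recent work on residual checks of fitted equations. It also serves as a selection rule. It is used in \cite{bcm} to choose bandwidths, and De Gregorio and Iafrate \cite{dgi} tune the multiple penalties of their Bridge-type estimator by making the residuals as close as possible to Gaussian white noise. Their oracle theorems concern tuning sequences with prescribed rates, while the whiteness rule is supported by simulations. The true model has white residuals, but a rule of this kind needs the converse.

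Let us recall the linear case. If $y_t=ay_{t-1}+\varepsilon_t$ is a stationary Gaussian autoregression with $0<|a|<1$, then the variables $y_t-a^{-1}y_{t-1}$ are independent as well. This is the all-pass phenomenon (see, e.g., \cite{bdt}). It is removed by admitting only stable models, and the formulas of Jensen and Bode express the hidden error in terms of the unstable roots.

In this paper we solve the corresponding problem for the nonlinear $d$-dimensional model
\begin{equation}\label{sde}
\de X_t=b(X_t)\de t+\sigma(X_t)\de W_t .
\end{equation}
The data form a stationary ergodic process, which need not be Markov. Let $\K$ be its Kullback--Leibler divergence from the model per unit of time, and let $\K^R$ be the divergence of its residuals from Brownian motion. Our main result is the identity
\begin{equation}\label{main}
\K=\K^R+\sum_{i=1}^d\lambda_i^+-h .
\end{equation}
Here $\lambda_1\geq\dots\geq\lambda_d$ are the Lyapunov exponents of \eqref{sde} along the observed path, which can be computed from the data, and $h\ge0$ is the Kolmogorov--Sinai entropy of the data given the residuals. Starting from \eqref{main} we obtain the following picture.
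\begin{itemize}
\item[i)] If $\lambda_1\le0$, the residuals display the whole error of the model. For diffusion data with a nondegenerate drift error this condition is also necessary.
\item[ii)] Around a dissipative model with negative top exponent there is a neighbourhood in which no wrong process has white residuals. For a chaotic model there are such processes in every neighbourhood. Thus ergodicity of the model, which suffices in the linear case, does not suffice in general.
\item[iii)] If the model is dissipative and $\sigma$ is constant, no wrong \emph{diffusion} has white residuals. This justifies the principle behind the rule of \cite{dgi} for such models, and a suitable version of the rule is selection consistent.
\end{itemize}

The closest earlier results belong to smooth ergodic theory. For $\K=0$, formula \eqref{main} is Pesin's formula for random diffeomorphisms, due to Ledrappier and Young \cite{ly} (see \cite{bis} for $\re^d$). The bound $h\le\sum\lambda_i^+$ is Ruelle's inequality \cite{ruelle,bb}, and its equality case is characterized in \cite{bl}. What is new, to our knowledge, is the evaluation of the gap in this inequality as a difference of two Kullback--Leibler rates. Our proof combines an information balance with Ruelle's covering argument and with the variable-size partitions of Ma\~n\'e \cite{mane}. Information versions of Bode's formula are studied in \cite{zi,md}, and \"Ust\"unel \cite{ust} relates the equality of entropy and energy on a finite horizon to the invertibility of an adapted shift. The construction in ii) uses the negative moments of the two-point motion, as in \cite{bs}, together with a perturbation that averages out given the residuals, in the manner of Kyle's insider \cite{kyle}.

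Section \ref{sec2} defines the quantities in \eqref{main}, and Section \ref{sec3} contains the general results. Diffusion data and the choice of tuning parameters are treated in Section \ref{sec4}. Section \ref{sec5} presents three examples, and Section \ref{sec6} gives the proofs.

\section{Residuals, divergences and exponents}\label{sec2}

Let $b:\re^d\to\re^d$, and let $\sigma$ be a $d\times d$ matrix function with columns $\sigma_1,\dots,\sigma_d$. The following condition is always in force.
\begin{itemize}
\item[A1.] The functions $b$ and $\sigma$ are smooth, their derivatives of every order $\geq1$ are bounded, and $\sigma(x)$ is invertible for every $x$.
\end{itemize}
We write $\W$ for the Wiener measure, $\W_T$ for its restriction to $[0,T]$, and $\mathcal L$ for the generator of \eqref{sde}. The solution started at $x$ and driven by the path $w$ is denoted by $\varphi_t(x,w)$. By \cite{kunita} it has a version which is a flow of smooth diffeomorphisms, and for all $r,T,q>0$
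\begin{equation}\label{mom}
\sup_x\E_\W\Big[\sup_{t\le T}\sup_{|y-x|\le r}\big(\|D\varphi_t(y)\|+\|D\varphi_t(y)^{-1}\|+\|D^2\varphi_t(y)\|\big)^q\Big]<\infty .
\end{equation}
The symbols $\KL$, $H$ and $I$ stand for relative entropy, Shannon entropy and mutual information. We often use the inequality
\begin{equation}\label{dv}
\E_P\,g\le \KL(P\|Q)+\log\E_Q\,e^{g}.
\end{equation}

\begin{definition}
A data process is a continuous, stationary and ergodic process $(X_t)_{t\in\re}$ which is a semimartingale on $[0,\infty)$ and satisfies $\E\log(1+|X_0|)<\infty$. Its residual process is defined by $R_0=0$ and
$$R_t-R_s=\int_s^t\sigma(X_u)^{-1}\big(\de X_u-b(X_u)\de u\big).$$
We say that the residuals are white if $R$ is a standard Brownian motion.
\end{definition}

When $\sigma$ is the symmetric root of the diffusion matrix, $R$ is the continuous time counterpart of the standardized residuals of \cite{dgi}. Let $\mu:=\law(X_0)$ and
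$$\K_T:=\KL\big(\law(X_0,R_{[0,T]})\,\|\,\mu\otimes\W_T\big),\qquad \K^R_T:=\KL\big(\law(R_{[0,T]})\,\|\,\W_T\big).$$
The path $X_{[0,T]}$ and the pair $(X_0,R_{[0,T]})$ determine each other. Hence $\K_T$ is the divergence of the data from the model started with law $\mu$. Moreover
\begin{equation}\label{split}
\K_T=\K_T^R+I(X_0;R_{[0,T]}).
\end{equation}
By the chain rule and convexity, both divergences are superadditive in $T$. We can therefore define the rates (compare \cite{dv})
$$\K:=\lim_{T\to\infty}\frac{\K_T}T=\sup_T\frac{\K_T}T,\qquad \K^R:=\lim_{T\to\infty}\frac{\K^R_T}T=\sup_T\frac{\K^R_T}T .$$
Thus $\K=0$ if and only if $X$ is a stationary solution of \eqref{sde}, and $\K^R=0$ if and only if the residuals are white. If $\K^R=\infty$, as happens when the diffusion matrix is wrong, then $\K=\infty$ too.

Suppose now that $\K^R<\infty$. Let $\vartheta_s$ be the shift which maps $(X,R)$ to $(X_{s+\cdot},R_{s+\cdot}-R_s)$. The law of $R$ is locally absolutely continuous with respect to $\W$, so that $\varphi_t(\cdot,R)$ is well defined. Pathwise uniqueness for equations driven by the semimartingale $R$ gives
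\begin{equation}\label{flow}
X_{s+t}=\varphi_t(X_s,R_{s+\cdot}-R_s),\qquad s\in\re,\ t\ge0 .
\end{equation}
The matrix $J_t:=D\varphi_t(X_0,R)$ solves the linear equation
$$\de J_t=Db(X_t)J_t\,\de t+\sum_{i}D\sigma_i(X_t)J_t\,\de R^i_t,\qquad J_0={\bf I}_d,$$
which involves only the model and the observed path. By Lemma \ref{lem:int} below and Oseledets' theorem (see \cite{arnold}), its singular values $s_i(J_t)$ have deterministic growth rates $\lambda_1\ge\dots\ge\lambda_d$, and
\begin{equation}\label{Lambda}
\Lambda:=\sum_i\lambda_i^+=\lim_{N\to\infty}\frac1N\,\E\sum_i\log^+s_i(J_N).
\end{equation}

Finally, we call \emph{label} a countably valued function $M$ of $(X,R)$ with $H(M)<\infty$. The entropy of the data given the residuals is
$$h:=\sup_M\ \lim_{n\to\infty}\frac1nH(M,M\circ\vartheta_1,\dots,M\circ\vartheta_{n-1}\mid R),$$
where the supremum runs over all labels. We use two standard properties of this conditional entropy (see \cite{ar,down}). For an integer $N$, the same quantity computed with $\vartheta_N$ in place of $\vartheta_1$ equals $Nh$. Furthermore, the supremum is the limit along any sequence of increasingly fine labels whose shifts, together with $R$, generate the whole $\sigma$-field.

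\section{Information carried by the residuals}\label{sec3}

\begin{theorem}[Entropy formula]\label{th:main}
Assume A1, and let $X$ be a data process with $\K^R<\infty$. Then $\K$, $\Lambda$ and $h$ are finite and
$$\K=\K^R+\Lambda-h .$$
\end{theorem}

Since $\K\ge\K^R$ and $h\ge0$, the next statement follows at once.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:main} we have $\K^R\le\K\le\K^R+\Lambda$, and the residuals are white if and only if $\K=\Lambda-h$. In particular, if the residuals are white and $\lambda_1\le0$, then $X$ is a stationary solution of \eqref{sde}.
\end{corollary}

\begin{remark}
The two rates are error exponents. By the ergodic theorem for densities \cite{barron} and Stein's lemma, the smallest level of a residual-based test with power at least $1/2$ against $X$ is $e^{-T\K^R+o(T)}$. For tests based on the whole path it is $e^{-T\K+o(T)}$. Hence $\Lambda-h$ is exactly what is lost by looking at the residuals alone.
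\end{remark}

\begin{remark}
The proof uses the semimartingale property only through \eqref{flow}. It therefore applies to every ergodic invariant measure of the stochastic flow with a logarithmic moment, including those which anticipate the noise (see \cite{crauel}). For such a measure $\K^R=0$. Its defect in Pesin's formula is then the rate at which the future noise reveals the present state:
$\Lambda-h=\lim_T T^{-1}I(X_0;W_{[0,T]})$.
\end{remark}

We now fix the model and ask whether wrong processes with white residuals exist near it. We introduce a dissipativity condition.
\begin{itemize}
\item[A2.] The function $\sigma$ is bounded, and $x\cdot b(x)\le -c|x|^2+C$ for some $c,C>0$.
\end{itemize}
Under A1 and A2 the model has a unique stationary solution, whose top exponent we denote by $\lambda_*$. For a unit vector $v$, the pair $(x_t,v_t):=(\varphi_t(x),D\varphi_t(x)v/|D\varphi_t(x)v|)$ is a Markov process under $\W$, called the projective process. By It\^o's formula, $\log|D\varphi_t(x)v|$ has drift $Q(x_t,v_t)$, where
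$$Q(x,v):=v\cdot Db(x)v+\sum_i\Big(\tfrac12|D\sigma_i(x)v|^2-(v\cdot D\sigma_i(x)v)^2\Big).$$
The largest value of $\int Q\,\de m$ over the stationary laws $m$ of the projective process is $\lambda_*$ (the Furstenberg--Khasminskii formula, see \cite{arnold}). We call the model \emph{chaotic} if $\int Q\,\de m>0$ for all such $m$. In the nondegenerate case in which $m$ is unique, this simply means $\lambda_*>0$.

\begin{theorem}[Dichotomy]\label{th:dich}
Assume A1 and A2.
\begin{itemize}
\item[(a)] If $\lambda_*<0$, there is $\kappa>0$ such that $\K^R=\K$ for every data process with $\K\le\kappa$. In particular, no data process with $0<\K\le\kappa$ has white residuals.
\item[(b)] If the model is chaotic, then for every $\kappa>0$ there is a data process with $0<\K\le\kappa$ whose residuals are white.
\end{itemize}
\end{theorem}

Against the processes in (b), every residual-based test has power equal to its level, for every length of the sample.

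\section{Application to diffusion data}\label{sec4}

\subsection{Ergodic diffusions}
Let $X$ be a stationary solution of
\begin{equation}\label{true}
\de X_t=b_0(X_t)\de t+\sigma_0(X_t)\de W_t,
\end{equation}
where $(b_0,\sigma_0)$ satisfies A1 and $\E\log(1+|X_0|)<\infty$. By ellipticity, $X$ is ergodic and $\mu$ has a density and full support. We set $\delta:=\sigma^{-1}(b_0-b)$ and $R^-:=(R_t)_{t\le0}$.

\begin{theorem}[Loss of information]\label{th:loss}
Assume A1, $\sigma_0=\sigma$ and $\E|\delta(X_0)|^2<\infty$. Then
$$\tfrac12\,\E\big|\delta(X_0)-\E[\delta(X_0)\mid R^-]\big|^2=\K-\K^R=\Lambda-h .$$
If moreover $\det D\delta\neq0$ almost everywhere, then $\K^R=\K$ if and only if $\lambda_1\le0$.
\end{theorem}

A positive exponent thus hides part of the error. For dissipative models with additive noise it never hides all of it.

\begin{theorem}[Identification]\label{th:id}
Assume A1 and A2, with $\sigma$ constant. If the residuals of the process \eqref{true} are white, then $\sigma_0\sigma_0'=\sigma\sigma'$ and $b_0=b$.
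\end{theorem}

In particular, for constant $\sigma$ the processes of Theorem \ref{th:dich}(b) are not diffusions of the form \eqref{true}.

\subsection{Tuning parameter selection}
Consider a family $b(x,\alpha)$, $\sigma(x,\beta)$, where $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta$ with nonempty interior. The stationary solution with parameter $\theta_0$ is observed at the times $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$ and $T_n:=n\Delta_n\to\infty$. Let $\mathcal P_n\subset\Theta$ be a finite random set of estimates, such as the Bridge-type estimates obtained on a grid of tuning parameters. Our assumptions are the following.
\begin{itemize}
\item[B1.] Every member of the family satisfies A1. The functions $b$, $\sigma$, $\sigma^{-1}$ are smooth in $(x,\theta)$, and they and their derivatives grow polynomially in $x$, uniformly in $\theta$. All moments of $X_0$ are finite.
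\item[B2.] The only parameter with white residuals is $\theta_0$.
\item[B3.] There is $\theta_n^\circ\in\mathcal P_n$ such that $\theta_n^\circ-\theta_0=O_p(T_n^{-1/2})$ and $P(\operatorname{supp}\theta_n^\circ=\operatorname{supp}\theta_0)\to1$.
\end{itemize}
Condition B3 is the conclusion of Theorem 4 in \cite{dgi}, provided that the grid contains one tuning sequence with the rates required there. The substantial condition is B2, and it is supplied by the results above. Indeed, suppose that $\theta$ is determined by the pair $(b,\sigma\sigma')$. Then B2 holds as soon as each member of the family either satisfies A2 with constant $\sigma$ (Theorem \ref{th:id}), or has the wrong diffusion matrix, or has $\lambda_1\le0$ along the data (Corollary \ref{cor}).

Define the cumulated Euler residuals
$$R^{n,\theta}_t:=\sum_{i:\,t_{i+1}\le t\wedge T_n}\sigma(X_{t_i},\beta)^{-1}\big(X_{t_{i+1}}-X_{t_i}-\Delta_nb(X_{t_i},\alpha)\big).$$
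Let $(F_k)_{k\ge1}$ enumerate the functionals $F(w)=\exp(\mathrm i\sum_lz_l\cdot w_{u_l})$, with finitely many rational $u_l>0$ and $z_l\in\mathbb Q^d$. To $F_k$ we attach the size $c_k:=(1+\max_l u_l)(1+\sum_l|z_l|)$. Our whiteness score is
$$S_n(\theta):=\sum_{k\ge1}\frac{2^{-k}}{c_k}\left|\frac1{T_n}\int_0^{T_n}F_k\big(R^{n,\theta}_{t+\cdot}-R^{n,\theta}_t\big)\de t-\E_\W F_k\right| .$$
It differs from the score of \cite{dgi} because it looks at lags of fixed duration, and not at a fixed number of sampling steps. Section \ref{ou} explains this choice. We write $\|\theta\|_0$ for the number of nonzero coordinates of $\theta$.

\begin{theorem}[Selection consistency]\label{th:tune}
Assume B1--B3. Let $\tau_n\to0$ with $\tau_n/(T_n^{-1/2}+\Delta_n^{1/2})\to\infty$, and let
$$\hat\theta_n\in\arg\min_{\theta\in\mathcal P_n}\big\{S_n(\theta)+\tau_n\|\theta\|_0\big\}.$$
Then $\hat\theta_n\stackrel{p}{\longrightarrow}\theta_0$ and $P(\operatorname{supp}\hat\theta_n=\operatorname{supp}\theta_0)\longrightarrow1$.
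\end{theorem}

\begin{remark}
Theorem \ref{th:dich} does not cover $\lambda_*=0$, nor the degenerate models with $\lambda_*>0$ which are not chaotic in our sense. We do not know whether Theorem \ref{th:id} holds for state dependent $\sigma$. Theorem \ref{th:main} has none of these restrictions.
\end{remark}

\section{Examples}\label{sec5}

\subsection{The Ornstein--Uhlenbeck process}\label{ou}
Let $d=1$, $\sigma=\sigma_0=1$, $b_0(x)=-\alpha_0x$ with $\alpha_0>0$, and $b(x)=-\alpha x$. Then $\K=(\alpha-\alpha_0)^2/(4\alpha_0)$ and $\lambda_1=-\alpha$. For $\alpha<0$ we have $X_0=-\int_0^\infty e^{\alpha t}\de R_t$, so that $h=0$. Theorem \ref{th:main} gives, for every real $\alpha$,
$$\K^R=\frac{(|\alpha|-\alpha_0)^2}{4\alpha_0}.$$
Both bounds of Corollary \ref{cor} are attained, and $\alpha=-\alpha_0$ has white residuals.

A direct computation shows that the autocorrelation of the Euler residuals at any fixed lag is $\Delta_n(\alpha^2-\alpha_0^2)/(2\alpha_0)+O(\Delta_n^2)$. If $n\Delta_n^2\to0$, this is negligible with respect to the sampling error $n^{-1/2}$ for every $\alpha$. For this reason $S_n$ is not built from a fixed number of lags.

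\subsection{Linear drift with state dependent volatility}
Let $d=3$ and
$$\de X_t=-\gamma X_t\,\de t+s(X_t)\,\de W_t,\qquad s(x):=4+\cos x_1+\cos x_2+\cos x_3 .$$
Conditions A1 and A2 hold for $\gamma>0$, and $Q(x,v)=-\gamma+\frac12(v\cdot\nabla s(x))^2$. We claim that the model is chaotic for all small $\gamma$.

Otherwise there are $\gamma_n\to0$ and stationary laws $m_n$ with $\int(v\cdot\nabla s)^2\de m_n\to0$. We have $\int|x|^2\de m_n\le C/\gamma_n$, so the drift tends to zero in $L^2(m_n)$. Reduce $x$ modulo $2\pi$. A limit point of $(m_n)$ is then stationary for the projective process with $\gamma=0$, and it is carried by the set $\{v\cdot\nabla s(x)=0\}$. Along this stationary process $v_t$ is constant. Given the initial condition, however, $x_t$ has a density, while $\{x:v\cdot\nabla s(x)=0\}$ is a null set. This is a contradiction.

By Theorem \ref{th:dich}(b), white residuals do not certify this model, although it is ergodic, uniformly elliptic and has a stable linear drift.

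\subsection{Two ergodic diffusions}
Identify $\re^2$ with $\mathbb C$, and take $b(z)=z^2$ and $\sigma={\bf I}_2$. This model violates A1 and A2, but it is nonexplosive and has a unique invariant probability \cite{hm}. By symmetry the same is true of $\de Z_t=-Z_t^2\de t+\de B_t$. Let $Z$ be stationary and put $X_t:=Z_{-t}$. Then
$$X_t-X_0-\int_0^tX_u^2\,\de u=B_{-t}-B_0,$$
so the ergodic Markov process $X$ has white residuals. The law of $X_0$ is not invariant for the model: otherwise, adding the two stationary Fokker--Planck equations, we would obtain a harmonic probability density. Hence ergodicity of the model alone does not give identification, even among diffusions. The time reversal used here is the mechanism of Burke's theorem (see \cite{oy}).

\section{Proofs}\label{sec6}

For an integer $N\geq1$ we set
$$\Gamma_N:=\log\Big(3+\sup_{t\le N}\sup_{|y-X_0|\le1}\big(\|D\varphi_t(y,R)\|+\|D\varphi_t(y,R)^{-1}\|+\|D^2\varphi_t(y,R)\|\big)\Big).$$

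\begin{lemma}\label{lem:int}
If $\K^R<\infty$, then $\E\,\Gamma_N<\infty$.
\end{lemma}

\begin{proof}
For $z\in\mathbb Z^d$, let $Z_z(R)$ be the expression inside the logarithm with the ball $|y-z|\le d+1$ in place of $|y-X_0|\le 1$. By \eqref{mom}, the variable $Z:=\sum_z(1+|z|)^{-d-1}Z_z$ is $\W$-integrable. By \eqref{dv}, $\E\log Z(R)\le\K_N^R+\log\E_\W Z<\infty$. Finally, $\Gamma_N\le\log Z(R)+C+C\log(1+|X_0|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Step 1: $\K+h\le\K^R+\Lambda$.} Fix an integer $N$ and a dyadic $\epsilon\le d^{-1/2}$. Let $M_j$ be the dyadic cube of side $\epsilon$ which contains $X_{jN}$, and let $B_j:=(R_{jN+t}-R_{jN})_{0\le t\le N}$. The logarithmic moment gives $H(M_0)<\infty$. We write $M_{\le j}=(M_0,\dots,M_j)$ and $B_{<j}=(B_0,\dots,B_{j-1})$, and we put
$$\K_N^\epsilon:=\K_N^R+I(M_0;B_0)=\E\,\KL(\law(B_0\mid M_0)\|\W_N).$$
By stationarity and convexity,
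$$\K_N^\epsilon\le\E\,\KL(\law(B_j\mid B_{<j},M_{\le j})\|\W_N)=\E\,\KL(\law(B_j\mid B_{<j})\|\W_N)+I(B_j;M_{\le j}\mid B_{<j}).$$
With $a_j:=H(M_{\le j}\mid B_{<j})$, the last term equals
$$a_j-a_{j+1}+H(M_{j+1}\mid M_{\le j},B_{\le j})\le a_j-a_{j+1}+H(M_1\mid M_0,B_0).$$
We sum over $0\le j<n$ and use $a_n\ge H(M_{\le n}\mid R)$. This gives
$$n\K_N^\epsilon+H(M_{\le n}\mid R)\le\K^R_{nN}+H(M_0)+nH(M_1\mid M_0,B_0).$$
Dividing by $n$ and setting $h_\epsilon:=\lim_nn^{-1}H(M_{\le n}\mid R)$, we get
\begin{equation}\label{bal}
\K_N^\epsilon+h_\epsilon\le N\K^R+H(M_1\mid M_0,B_0).
\end{equation}

Now let $\epsilon\downarrow0$. Then $\K_N^\epsilon\uparrow\K_N$ by \eqref{split}. Also $h_\epsilon\uparrow Nh$, because $R$ and $(X_{jN})_{j\in\mathbb Z}$ determine $X$ by \eqref{flow}. The last term of \eqref{bal} is at most $\E\log n_\epsilon$, where $n_\epsilon$ is the number of cubes of side $\epsilon$ which meet $\varphi_N(M_0,B_0)$. We have $n_\epsilon\le Ce^{d\Gamma_N}$. Moreover, $\varphi_N(M_0,B_0)$ lies within $o(\epsilon)$ of an ellipsoid with semiaxes $\sqrt d\,\epsilon\, s_i(J_N)$, so that
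$$\limsup_{\epsilon\to0}n_\epsilon\le C_d\prod_i\max\{1,s_i(J_N)\},$$
where $C_d$ depends only on $d$. Lemma \ref{lem:int} and the reverse Fatou lemma yield
$$\K_N+Nh\le N\K^R+\E\sum_i\log^+s_i(J_N)+\log C_d .$$
We divide by $N$ and use \eqref{Lambda}. This proves the inequality, and shows that $\K$ and $h$ are finite.

If $\Lambda=0$ the proof is complete, since $\K\ge\K^R$ and $h\geq0$. From now on $\Lambda>0$. We note that $\mu$ has a Lebesgue density $p_0$. Indeed $\K_1<\infty$, so the law of $X_1$ is absolutely continuous with respect to the law at time $1$ of an elliptic diffusion.

\smallskip
\emph{Step 2: good sets.} Let $k$ be the number of positive exponents. Let $\re^d=E^u(\omega)\oplus E^{cs}(\omega)$ be the Oseledets splitting into the parts with positive and with nonpositive exponents. Consider complementary subspaces $E,F$ with rational bases and $\dim E=k$. Write $v=v_E+v_F$ and $\mathcal C_a:=\{v:|v_F|\le a|v_E|\}$. Choose $\eta=\eta(E,F)\in(0,1)$ so small that the following holds:
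\begin{equation}\label{cone}
|z|\ge1,\quad\angle(z,\mathcal C_{1/4})\le\eta,\quad|e|\le\eta\quad\Longrightarrow\quad z+e\in\mathcal C_1\setminus\{0\}.
\end{equation}
For an integer $N$, let $G=G(E,F,N)$ be the event on which
\begin{itemize}
\item $|X_0|\le N$, $E^u\subset\mathcal C_{1/4}$ and $E^{cs}\cap\mathcal C_1=\{0\}$;
\item $|J_nv|\ge1$ and $\angle(J_nv,E^u\circ\vartheta_n)\le\eta$ for all integers $n\ge N$ and all unit vectors $v\in\mathcal C_1$.
\end{itemize}
These countably many events cover almost every $\omega$. To see this, take $(E,F)$ close to $(E^u,E^{cs})$. The $E^u$-components of the unit vectors of $\mathcal C_1$ are then bounded away from zero and grow exponentially under $J_n$, while their $E^{cs}$-components grow at most subexponentially. Both estimates are uniform in $v$, so any large $N$ will do.

\smallskip
\emph{Step 3: a label attached to $G$.} On $G$, let $n(\omega)$ be the first positive multiple of $N$ with $\vartheta_n\omega\in G$, and let $S:=\sum_{j<n}\Gamma_1\circ\vartheta_j\ge n$. Kac's formula for $\vartheta_N$ gives $\E[S;G]\le N\,\E\,\Gamma_1<\infty$. If $|y-X_0|\le e^{-S}$, then by induction $|\varphi_j(y,R)-X_j|\le1$ for all integers $j\le n$. The chain rule then gives $\|D^2\varphi_n(y,R)\|\le ne^{2S}\le e^{3S}$. Hence
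\begin{equation}\label{lin}
|y-X_0|\le\eta e^{-3S}\quad\Longrightarrow\quad\|D\varphi_n(y,R)-J_n\|\le\eta .
\end{equation}
On $G$, let $M$ be the largest dyadic cube of diameter at most $\eta e^{-3S}$ which contains $X_0$. Outside $G$, let $M:=\emptyset$. If this cube has side $2^{-m}$, then $m\le C(1+S)$, and there are at most $C2^{dm}$ possible cubes of that side. Therefore $H(M)\le C+C\,\E[S;G]<\infty$. From here on we write $M_j:=M\circ\vartheta_j$.

\smallskip
\emph{Step 4: a volume bound.} Let $T$ be an integer and let $\omega\in G$. Denote by $0=t_0<\dots<t_l\le T$ the multiples of $N$ at which $M_t\ne\emptyset$, and put
$$\mathcal S:=\{x:\varphi_{t_i}(x,R)\in M_{t_i}\ \text{for } 0\le i\le l\}.$$
This set contains $X_0$. Let $x\ne\bar x$ be two points of $\mathcal S$ with $x-\bar x\in E$, and let $z_i:=\varphi_{t_i}(x,R)-\varphi_{t_i}(\bar x,R)$. Cubes are convex, so \eqref{lin} shows that $z_{i+1}$ differs from $(J_{t_{i+1}-t_i}\circ\vartheta_{t_i})z_i$ by at most $\eta|z_i|$. By \eqref{cone} and induction, $z_i\in\mathcal C_1\setminus\{0\}$ for all $i$.

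It follows that the map $x\mapsto(\varphi_{t_l}(x,R))_E$ is injective on every slice $\mathcal S\cap(y+E)$. Let $\operatorname{Jac}(x)$ be the absolute value of its Jacobian along $E$. All the cubes lie in the ball of radius $N+1$. The area formula and Fubini's theorem therefore give $\int_{\mathcal S}\operatorname{Jac}(x)\de x\le C_G$, with $C_G$ depending only on $(E,F,N)$. Thus
$$q_T^G(x):=C_G^{-1}\,{\bf 1}_{\{M_0\neq\emptyset\}}{\bf 1}_{\mathcal S}(x)\operatorname{Jac}(x)$$
is a sub-probability density determined by $R_{[0,T]}$ and $M_0,\dots,M_T$.

On $G$ we have $J_{t_l}E\subset\mathcal C_1$. So $\operatorname{Jac}(X_0)$ is at least a constant times the factor by which $J_{t_l}$ expands $k$-dimensional volume on $E$. This factor is $e^{t_l(\Lambda+o(1))}$, because $E$ is transversal to $E^{cs}$. Also $t_l/T\to1$ by Birkhoff's theorem. Consequently
\begin{equation}\label{growth}
\liminf_{T\to\infty}T^{-1}\log q_T^G(X_0)\ge\Lambda\qquad\text{almost surely on }G .
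\end{equation}

\smallskip
\emph{Step 5: $\K+h\ge\K^R+\Lambda$.} Take finitely many good sets $G_1,\dots,G_r$. Let $M$ now be the vector of their labels, let $q_T$ be the average of their densities, and let $Y_T:=(R_{[0,T]},M_0,\dots,M_T)$. The function $1+q_T/p_0$ has mean at most $2$ under $\mu\otimes\law(Y_T)$. By \eqref{dv},
$$\E\log\Big(1+\frac{q_T(X_0)}{p_0(X_0)}\Big)-\log2\le I(X_0;Y_T)\le I(X_0;R_{[0,T]})+H(M_0,\dots,M_T\mid R_{[0,T]}).$$
The last term is at most $Th+o(T)$. To see this, cut $\{0,\dots,T\}$ into blocks of length $n$, and condition each block only on the increments of $R$ within distance $L$ from it. This bounds the rate by $n^{-1}H(M_0,\dots,M_{n-1}\mid R_{[-L,n+L]})$. Then let $L\to\infty$ and afterwards $n\to\infty$.

We divide by $T$ and apply \eqref{split}, \eqref{growth} and Fatou's lemma. The result is
$$\Lambda\,P(G_1\cup\dots\cup G_r)\le\K-\K^R+h .$$
By Step 2, the probability on the left can be made arbitrarily close to $1$.
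\end{proof}

Both parts of Theorem \ref{th:dich} rest on the next lemma. Let $\ell(x):=\log(1+|x|^2)$.

\begin{lemma}\label{lem:mom}
Assume A1 and A2. Let $\varsigma=1$ if $\lambda_*<0$, and $\varsigma=-1$ if the model is chaotic. There are $A>0$, an integer $N$, and $p,\rho\in(0,1)$ with $pA\le1$, such that
$$\E_\W\Big[|D\varphi_N(x)v|^{\varsigma p}\,e^{pA(\ell(\varphi_N(x))-\ell(x))}\Big]\le\rho\qquad\text{for all }x\text{ and all }|v|=1 .$$
\end{lemma}

\begin{proof}
The process $U_t:=\varsigma\log|D\varphi_t(x)v|+A(\ell(\varphi_t(x))-\ell(x))$ has a bounded diffusion coefficient and drift $g(x_t,v_t)$, where $g:=\varsigma Q+A\mathcal L\ell$ is bounded and continuous. By A2 we can choose $A$ so that $g\le-1$ outside a compact set.

We claim that $\sup_{x,v}\E_\W U_N<0$ for some $N$. If not, choose for each $N$ a starting point with $\E_\W U_N\ge-1$. Let $m$ be a vague limit point of the corresponding mean occupation measures of the projective process on $[0,N]$. This process is Feller, so $m$ is an invariant measure of mass $|m|\le1$, and $\int\mathcal L\ell\,\de m=0$. Passing to the limit gives
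$$0\le\int\varsigma Q\,\de m-(1-|m|).$$
The integral is negative unless $m=0$, so this is impossible. With this $N$, the bound $\E_\W e^{pU_N}\le1+p\,\E_\W U_N+Cp^2$, which is uniform in $x$, $v$ and $p\le1$, proves the lemma for small $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dich}]
(a) We iterate Lemma \ref{lem:mom} by the Markov property and sum over the vectors of a basis. This gives
$$\E_\W\Big[\|D\varphi_{jN}(x)\|^pe^{pA(\ell(\varphi_{jN}(x))-\ell(x))}\Big]\le d\rho^j .$$
By \eqref{dv} and stationarity, $p\,\E\log\|J_{jN}\|\le\K_{jN}+\log(d\rho^j)$. Hence $p\lambda_1\le\K-\kappa$, where $\kappa:=-N^{-1}\log\rho$. If $\K\le\kappa$, then $\Lambda=0$ and Corollary \ref{cor} applies.

\smallskip
(b) \emph{Step 1: two points repel each other.} Let $\Xi(x,y):=|x-y|^{-p}e^{pA\ell(x)}$. The ratio $Z:=|\varphi_N(x)-\varphi_N(y)|/|x-y|$ has positive and negative moments bounded uniformly in $x\ne y$, because $\log|\varphi_t(x)-\varphi_t(y)|$ has bounded coefficients. The same holds for $|D\varphi_N(x)v|$ and for $e^{\ell(\varphi_N(x))-\ell(x)}$. By \eqref{mom}, $Z-|D\varphi_N(x)v|=O(|x-y|)$ in $L^1$, where $v=(y-x)/|y-x|$.

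Therefore $\E_\W\Xi(\varphi_N(x),\varphi_N(y))/\Xi(x,y)$ is bounded, and by Lemma \ref{lem:mom} it is at most some $\rho_1<1$ when $|x-y|$ is small enough. As $pA\le1$, we obtain for all $x\neq y$
\begin{equation}\label{two}
\E_\W\,\Xi(\varphi_N(x),\varphi_N(y))\le\rho_1\Xi(x,y)+C(1+|x|^2).
\end{equation}

\emph{Step 2: a perturbation that leaves the noise white.} Let $f(x):=x/(2\sqrt{1+|x|^2})$ and $\psi(w):=f(w_N)$. Under $\W_N$, the vector $\psi$ has mean zero and covariance $c_0{\bf I}_d$ with $c_0>0$. For a small $\epsilon>0$ and a probability $\pi$ on $\re^d$, put
$$\varpi(x,w,\pi):=1+\epsilon\,\psi(w)\cdot(f(x)-\pi(f))\in[1-\epsilon,1+\epsilon].$$
This function integrates to $1$ against $\W_N(\de w)$ for each $x$, and against $\pi(\de x)$ for each $w$.

Let $\xi_0$ have the standard Gaussian law $\pi_0$. Given $\xi_0,B_0,\dots,B_{j-1}$, draw the path $B_j$ from $\varpi(\xi_j,w,\pi_j)\W_N(\de w)$. Set $\xi_{j+1}:=\varphi_N(\xi_j,B_j)$, and let $\pi_{j+1}$ be the image of $\varpi(x,B_j,\pi_j)\pi_j(\de x)$ under $\varphi_N(\cdot,B_j)$. By induction and Bayes' formula, $\pi_j=\law(\xi_j\mid B_{<j})$, and the paths $B_j$ are independent with law $\W_N$.

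By A2, $\E_\W|\varphi_N(x)|^2\le e^{-2cN}|x|^2+C$. Hence $\sup_j\E|\xi_j|^2<\infty$ for small $\epsilon$. Let $e_j:=\E\iint\Xi\,\de\pi_j\de\pi_j$. We have $e_0<\infty$ because $p<1$, and \eqref{two} gives $e_{j+1}\le(1+\epsilon)^2(\rho_1e_j+C)$. So $(e_j)$ is bounded for small $\epsilon$.

Let $\xi,\bar\xi$ be conditionally independent draws from $\pi_j$. By these two bounds, with probability at least $1/2$ they lie in a fixed ball and are at least a fixed distance apart. Since $f$ is continuous and injective, there is $c_1>0$ such that
\begin{equation}\label{corr}
\E[f(\xi_j)\cdot\psi(B_j)]=\epsilon c_0\,\E|f(\xi_j)-\pi_j(f)|^2=\tfrac12\epsilon c_0\,\E|f(\xi)-f(\bar\xi)|^2\ge c_1\qquad\text{for all }j .
\end{equation}

\emph{Step 3: a stationary version.} The Ces\`aro averages of the laws of the shifted sequences are tight. A limit point is the law of a stationary sequence $(\xi_j,B_j)_{j\in\mathbb Z}$ with the following properties:
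\begin{itemize}
\item[(1)] the paths $B_j$ are independent with law $\W_N$;
\item[(2)] $\xi_{j+1}=\varphi_N(\xi_j,B_j)$;
\item[(3)] the law of $B_j$ given $(\xi_i)_{i\le j}$ and $(B_i)_{i<j}$ lies between $(1-\epsilon)\W_N$ and $(1+\epsilon)\W_N$;
\item[(4)] $\E|\xi_0|^2<\infty$ and $\E[f(\xi_0)\cdot\psi(B_0)]>0$.
\end{itemize}
Property (2) passes to the limit because the law of $B_j$ is fixed and, by Lusin's theorem, $\varphi_N$ is jointly continuous when $w$ is restricted to suitable compact sets of measure close to $1$. Property (3) is a family of inequalities between expectations of nonnegative bounded continuous functions. Property (4) follows from the moment bound and \eqref{corr}.

Almost every ergodic component satisfies (1)--(3). For (1) we use that an i.i.d. sequence is ergodic, and for (3) that invariant events are measurable with respect to the past, up to null sets. We fix a component which also satisfies (4).

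Concatenate the paths $B_j$ into a Brownian motion $R$, and put $X_{jN+t}:=\varphi_t(\xi_j,B_j)$ for $0\le t\le N$. Let $P_0$ be the law of this pair, and let $P:=N^{-1}\int_0^NP_0\circ\vartheta_u^{-1}\,\de u$. Under $P$ the pair is stationary and ergodic, $R$ is a Brownian motion, and $\E|X_0|^2<\infty$. By (3), the law of $R_{[0,T]}$ given $X_0$ has a density at most $C(1+\epsilon)^{T/N}$ with respect to $\W_T$. So $X$ is a data process with residuals $R$, and $\K\le\epsilon/N$.

Suppose that $\K=0$. Then $P$ is the law of the stationary solution of \eqref{sde} and of its noise, which is ergodic under $\vartheta_N$ by ellipticity. Since $P$ is a mixture of the $\vartheta_N$-invariant laws $P_0\circ\vartheta_u^{-1}$, it follows that $P_0=P$. But then $\xi_0$ and $B_0$ are independent, which contradicts (4). Hence $\K>0$, and it remains to take $\epsilon\le N\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loss}]
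We have $\de R_t=\delta(X_t)\de t+\de W_t$. Girsanov's theorem and the innovation theorem (see \cite{ls}, Chapter 7) give
$$\K_T=\frac T2\,\E|\delta(X_0)|^2,\qquad\K_T^R=\frac12\int_0^T\E\big|\E[\delta(X_t)\mid R_{[0,t]}]\big|^2\de t .$$
By stationarity and martingale convergence, $\K^R=\frac12\E|\E[\delta(X_0)\mid R^-]|^2$. The identity now follows from Theorem \ref{th:main}, and $\lambda_1\le0$ implies $\K=\K^R$ by Corollary \ref{cor}.

Conversely, if $\K=\K^R$, then $\delta(X_0)$ is a function of $R$. Almost surely $X_0$ belongs to the open set $\{\det D\delta\ne0\}$, in which the level sets of $\delta$ are countable. So the law of $X_0$ given $R$ is purely atomic. The maps $\varphi_t$ are bijections, hence $(X_0,R)$ determines $X$, and the mass of the atom at $X_0$ is shift invariant. By ergodicity this mass is a constant $a>0$. Every finite family of labels then has entropy at most $\log(1/a)$ given $R$. Thus $h=0$, and Theorem \ref{th:main} gives $\Lambda=0$.
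\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id}]
The quadratic variation of $R$ and the full support of $\mu$ give $\sigma_0\sigma_0'=\sigma\sigma'$. After rotating $W$ we may assume that $\sigma_0=\sigma$.

\smallskip
\emph{Step 1: the filter has compact support.} By A2 and the Lipschitz property of $b$, the process $Y_t:=X_t-\sigma R_t$ satisfies $\frac{\de}{\de t}|Y_t|^2\le-c|Y_t|^2+C(1+|R_t|^2)$. We integrate over $[-t,0]$ and note that $e^{-ct}|Y_{-t}|^2\to0$ in probability. This gives
$$|X_0|^2\le C\int_{-\infty}^0e^{cs}(1+|R_s|^2)\de s .$$
So $\nu:=\law(X_0\mid R^-)$ has compact support almost surely. Under $\W$, define
$$L_t(x):=\exp\Big(\int_0^t\delta(\varphi_s(x))\cdot\de w_s-\frac12\int_0^t|\delta(\varphi_s(x))|^2\de s\Big),\qquad\Pi_t(f):=\int L_t(x)f(\varphi_t(x))\,\nu(\de x).$$
By the Markov property and Girsanov's theorem, $\Pi_t(1)$ is the density of $\law(R_{[0,t]}\mid R^-)$ with respect to $\W_t$. The residuals are white, so $\Pi_t(1)\equiv1$ for almost every $\nu$.

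\smallskip
\emph{Step 2: the error is a gradient.} For smooth $f$, It\^o's formula shows that the martingale part of $\Pi_t(f)$ is $\sum_i\int\Pi_s(\mathcal D_if)\de w^i_s$, where $\mathcal D_if:=\sigma_i\cdot\nabla f+\delta_if$. The stochastic Fubini theorem applies after stopping $w$, since $\nu$ has compact support. Thus $\Pi(\mathcal D_if)\equiv0$ whenever $\Pi(f)$ is constant. By induction, $\nu(\mathcal D_{i_1}\cdots\mathcal D_{i_k}1)=0$ for all $k\ge1$.

We now take commutators, as in the theory of estimation algebras \cite{mitter}. The operator $[\mathcal D_i,\mathcal D_j]$ is multiplication by $\Omega_{ij}:=\sigma_i\cdot\nabla\delta_j-\sigma_j\cdot\nabla\delta_i$. Hence $\nu(\Omega_{ij}^2)=\nu([\mathcal D_i,\mathcal D_j]^21)=0$. Averaging over $\nu$ gives $\mu(\Omega_{ij}^2)=0$, so $\Omega_{ij}\equiv0$. Therefore $\delta=\sigma'\nabla\log u$ for a smooth function $u>0$. It remains to prove that $u$ is constant.

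\smallskip
\emph{Step 3: an invariant space.} Put $V:=-\mathcal L\log u-\frac12|\delta|^2$, a smooth function of at most quadratic growth. Fix one $\nu$ as above, and let $m(\de x):=\nu(\de x)/u(x)$. By It\^o's formula, the identity $\Pi_t(1)=1$ reads
\begin{equation}\label{path}
\int\exp\Big(\int_0^tV(\varphi_s(x,w))\de s\Big)\,u(\varphi_t(x,w))\,m(\de x)=1 .
\end{equation}
Since $\sigma$ is constant, $\varphi$ is obtained by solving $x_t=x+\int_0^tb(x_s)\de s+\sigma w_t$ path by path. By continuity, \eqref{path} holds for all continuous $w$ with $w_0=0$. By bounded approximation, it also holds for step functions $w$, with jumps allowed at $0$ and at $t$.

Define $\mathsf T_yf:=f(\cdot+y)$ and $\mathsf S_tf(x):=\exp(\int_0^tV(\varphi_s(x,0))\de s)f(\varphi_t(x,0))$. Let $\mathfrak M$ be the family of measures $f\mapsto m(\mathsf Pf)$, where $\mathsf P$ is a finite product of these operators. Each $\bar m\in\mathfrak M$ is positive and has compact support, and \eqref{path} says that $\bar m(u)=1$. Let
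$$\mathcal N:=\{f\in C^\infty(\re^d;\mathbb C):\bar m(f)=0\text{ for all }\bar m\in\mathfrak M\},\qquad\mathcal Z:=\{\zeta\in\re^d:e^{\mathrm i\zeta\cdot x}\in\mathcal N\}.$$
The space $\mathcal N$ contains every smooth locally uniform limit of its elements. It is invariant under $\mathsf T_y$ and $\mathsf S_t$. It is therefore invariant under the partial derivatives and under the operators
\begin{equation}\label{ops}
b(\cdot+y)\cdot\nabla+V(\cdot+y),\qquad y\in\re^d .
\end{equation}
If $f\in\mathcal N$ is tempered, then $\operatorname{supp}\hat f\subset\mathcal Z$. This follows by taking the Fourier transform in $y$ of the identity $\bar m(\mathsf T_yf)=0$. The set $\mathcal Z$ is closed and does not contain $0$.

\smallskip
\emph{Step 4: the lowest frequency.} Integrating $m(\mathsf T_yu)=1$ over $y$ in a large ball centred at $z$, we find $\sup_z\int_{|x-z|\le1}u\,\de x<\infty$. So $u$ is tempered. Suppose that it is not constant. The functions $\mathsf T_yu-u$ belong to $\mathcal N$ and do not all vanish, so $\mathcal Z\ne\emptyset$. Let $\zeta$ be a point of $\mathcal Z$ of least norm. Let $\chi$ be a real Schwartz function with integral $1$ whose Fourier transform is supported in the open ball of radius $|\zeta|$. For $L\ge1$ put $\chi_L:=L^{-d}\chi(\cdot/L)$.

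We have $(\mathsf T_yu-u)*\chi=0$ for all $y$, so $u*\chi$ is constant. Also $\bar m(u*\chi)=1$ for all $\bar m\in\mathfrak M$. Hence all measures in $\mathfrak M$ have the same mass, which means that $\mathsf S_t1-1\in\mathcal N$. Differentiating at $t=0$ gives $V\in\mathcal N$, and so $V*\chi_L=0$. Let $b_L:=b*\chi_L$. Averaging the operators \eqref{ops}, we see that $\mathcal N$ is invariant under
\begin{equation}\label{avg}
\big(b_L(x+y)-b_L(y)\big)\cdot\nabla_x,\qquad y\in\re^d,\ L\ge1 .
\end{equation}

Since $b$ is Lipschitz, $|b_L-b|\le CL$, $\|Db_L\|\le C$ and $\|D^2b_L\|\le C/L$. Let $e:=\zeta/|\zeta|$. By A2 there is a large $a$ such that $e\cdot(b_L(aLe)-b_L(0))\le-caL/2$ for all $L\ge1$. The mean value theorem provides points $y_L$ with $e\cdot Db_L(y_L)e\le-c/2$. Let $A$ be a limit point of $Db_L(y_L)$ as $L\to\infty$. Passing to the limit in \eqref{avg}, we find that $\mathcal N$ is invariant under $Ax\cdot\nabla$.

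For each $\bar m\in\mathfrak M$, the function $t\mapsto\int\exp(\mathrm i\zeta\cdot e^{tA}x)\,\bar m(\de x)$ is analytic, and it vanishes at $0$ together with all its derivatives. Therefore $e^{tA'}\zeta\in\mathcal Z$ for all $t$. But $\zeta\cdot A\zeta<0$, so $|e^{tA'}\zeta|<|\zeta|$ for small $t>0$. This contradicts the choice of $\zeta$. Hence $u$ is constant and $b_0=b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tune}]
Let $R^\theta$ be the residual process of the parameter $\theta$. By B1, Burkholder's inequality and Sobolev's embedding on $\Theta$, we have
$$\E\big|(R^{n,\theta}_{t+u}-R^{n,\theta}_t)-(R^\theta_{t+u}-R^\theta_t)\big|\le C(1+u)\Delta_n^{1/2},\qquad\E\sup_\theta\big|\partial_\theta(R^{n,\theta}_{t+u}-R^{n,\theta}_t)\big|\le C(1+u),$$
the first bound being valid for $t+u\le T_n$. The factors $c_k$ absorb the dependence of these bounds on $F_k$. The times $t>T_n-\max_l u_l$ contribute $O(1/T_n)$ to $S_n$.

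By the second bound, the Lipschitz constant of $S_n$ is $O_p(1)$. By the first bound and the ergodic theorem, $S_n$ converges in probability, pointwise and hence uniformly, to the continuous function
$$S(\theta):=\sum_k2^{-k}c_k^{-1}\big|\E F_k(R^\theta)-\E_\W F_k\big| .$$
By B2, this function vanishes only at $\theta_0$. Moreover $R^{\theta_0}=W$, and the variables $F_k(W_{t+\cdot}-W_t)$ are independent at time distances larger than $c_k$. So $\E S_n(\theta_0)\le C(T_n^{-1/2}+\Delta_n^{1/2})$, and B3 gives $S_n(\theta_n^\circ)=o_p(\tau_n)$. Comparing $\hat\theta_n$ with $\theta_n^\circ$, we obtain
$$S_n(\hat\theta_n)+\tau_n\|\hat\theta_n\|_0\le\tau_n\big(\|\theta_0\|_0+o_p(1)\big).$$
It follows that $S(\hat\theta_n)\stackrel{p}{\longrightarrow}0$, and so $\hat\theta_n\stackrel{p}{\longrightarrow}\theta_0$. With probability tending to $1$, the support of $\hat\theta_n$ then contains that of $\theta_0$. By the same inequality it has at most $\|\theta_0\|_0$ elements, so the two supports coincide.
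\end{proof}

\begin{thebibliography}{99}

\bibitem{ar} Abramov, L.M., Rokhlin, V.A. (1962). The entropy of a skew product of measure-preserving transformations. \emph{Vestnik Leningrad. Univ.} 17, 5--13.

\bibitem{arnold} Arnold, L. (1998). \emph{Random Dynamical Systems}. Springer.

\bibitem{bb} Bahnm\"uller, J., Bogensch\"utz, T. (1995). A Margulis--Ruelle inequality for random dynamical systems. \emph{Arch. Math.} 64, 246--253.

\bibitem{bl} Bahnm\"uller, J., Liu, P.-D. (1998). Characterization of measures satisfying the Pesin entropy formula for random dynamical systems. \emph{J. Dynam. Differential Equations} 10, 425--448.

\bibitem{bcm} Bandi, F., Corradi, V., Moloche, G. (2009). Bandwidth selection for continuous-time Markov processes. Working paper.

\bibitem{barron} Barron, A.R. (1985). The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. \emph{Ann. Probab.} 13, 1292--1303.

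\bibitem{bs} Baxendale, P.H., Stroock, D.W. (1988). Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 169--215.

\bibitem{bis} Biskamp, M. (2012). Pesin's formula for random dynamical systems on $\re^d$. \emph{J. Dynam. Differential Equations} 24, 109--142.

\bibitem{bdt} Breidt, F.J., Davis, R.A., Trindade, A.A. (2001). Least absolute deviation estimation for all-pass time series models. \emph{Ann. Statist.} 29, 919--946.

\bibitem{crauel} Crauel, H. (1991). Markov measures for random dynamical systems. \emph{Stochastics Stochastics Rep.} 37, 153--173.

\bibitem{dgi} De Gregorio, A., Iafrate, F. (2021). Regularized bridge-type estimation with multiple penalties. \emph{Ann. Inst. Statist. Math.} 73, 921--951. arXiv:2010.08384.

\bibitem{dgt} Diebold, F.X., Gunther, T.A., Tay, A.S. (1998). Evaluating density forecasts with applications to financial risk management. \emph{Internat. Econom. Rev.} 39, 863--883.

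\bibitem{dv} Donsker, M.D., Varadhan, S.R.S. (1983). Asymptotic evaluation of certain Markov process expectations for large time, IV. \emph{Comm. Pure Appl. Math.} 36, 183--212.

\bibitem{down} Downarowicz, T. (2011). \emph{Entropy in Dynamical Systems}. Cambridge University Press.

\bibitem{hm} Herzog, D.P., Mattingly, J.C. (2015). Noise-induced stabilization of planar flows I. \emph{Electron. J. Probab.} 20, no. 111.

\bibitem{hl} Hong, Y., Li, H. (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Rev. Financ. Stud.} 18, 37--84.

\bibitem{kunita} Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.

\bibitem{kyle} Kyle, A.S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

\bibitem{ly} Ledrappier, F., Young, L.-S. (1988). Entropy formula for random transformations. \emph{Probab. Theory Related Fields} 80, 217--240.

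\bibitem{ls} Liptser, R.S., Shiryaev, A.N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem{lb} Ljung, G.M., Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

\bibitem{mane} Ma\~n\'e, R. (1981). A proof of Pesin's formula. \emph{Ergodic Theory Dynam. Systems} 1, 95--102.

\bibitem{md} Martins, N.C., Dahleh, M.A. (2008). Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \emph{IEEE Trans. Automat. Control} 53, 1604--1615.

\bibitem{mitter} Mitter, S.K. (1979). On the analogy between mathematical problems of non-linear filtering and quantum physics. \emph{Ricerche Automat.} 10, 163--216.

\bibitem{oy} O'Connell, N., Yor, M. (2001). Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.} 96, 285--304.

\bibitem{ruelle} Ruelle, D. (1978). An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.} 9, 83--87.

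\bibitem{ust} \"Ust\"unel, A.S. (2009). Entropy, invertibility and variational calculus of adapted shifts on Wiener space. \emph{J. Funct. Anal.} 257, 3655--3689.

\bibitem{zi} Zang, G., Iglesias, P.A. (2003). Nonlinear extension of Bode's integral based on an information-theoretic interpretation. \emph{Systems Control Lett.} 50, 11--19.

\bibitem{zheng} Zheng, S. (2026). Residual model criticism for fitted SDE implementations. arXiv:2610.18271.

\end{thebibliography}

\end{document}
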